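# The Detection Boundary for Independence of Dense Random Graphs with High-Dimensional Gaussian Latent Positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two dense graphs on the same $n$ vertices are generated from standard Gaussian latent positions, of dimensions $p$ and $q$, by unknown smooth, nondegenerate, rotation-invariant kernels. The positions are jointly normal with a bounded number of nonzero canonical correlations, the largest being $r$. For fixed $r$ and $p,q\asymp\sqrt n$, we find the exact boundary for testing independence. The two graphs enter through two explicit numbers $\theta_1\propto n/p^2$ and $\theta_2\propto n/q^2$. If both are below one and $r^4\theta_1\theta_2<(1-\theta_1)(1-\theta_2)$, no test is consistent, even with known kernels. Outside the closure of this region, a polynomial-time test that knows neither the kernels nor the dimensions is consistent. It can succeed when the leading eigenvectors of both graphs are uninformative. We also find the order of the smallest detectable correlation in other polynomially growing dimensions, when $\theta_1$ and $\theta_2$ stay away from one.

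## 1 Introduction

Networks recorded on one set of individuals, such as structural and functional brain networks, may reflect common hidden traits. The traits behind each network can be numerous, and only a few of them need be shared. It is therefore important to know how many latent coordinates an independence test can tolerate.

Most procedures first embed a graph and then test the estimated positions (Fosdick and Hoff, 2015; Lee et al., 2019). Wen, Wang and Zhu (2023) showed that spectral embeddings can estimate the Hilbert–Schmidt covariance of the generating kernels without knowledge of those kernels. Wen and Szabó (2026) obtained convergence rates and treated several graphs. These guarantees concern a fixed latent distribution. Wen, Wang and Zhu also simulated jointly normal positions with a rank-one cross-covariance in increasing dimension, and they left power for multivariate positions as a topic for future work. We know of no detection boundary for this problem.

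Two other lines of research are close to ours. For one graph with a smooth kernel on the sphere, Mao, Wu and Xu (2026) showed that geometry is detectable up to dimension $n^{3/4}$, whereas estimating the positions is possible only up to dimension $\sqrt n$. For two Gaussian matrices with correlated rank-one spikes, Li (2025) identified the curve in our abstract as the algorithmic threshold against pure noise, using decorated cycles. Gong, Huang and Li (2026) obtained related limits for multilayer block models.

The curve itself is thus known from spiked matrices. Those results do not settle the independence problem, because its null hypothesis is not noise. Under the null, each graph still has of order $\sqrt n$ latent directions, each as strong as the shared one. Its edges are binary, its kernel is nonlinear and unknown, and its degrees may be heterogeneous.

Under the assumptions of Section 2, the contributions are as follows.

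- We determine the information-theoretic boundary for fixed Gaussian correlation and $p,q\asymp\sqrt n$. A kernel-free, polynomial-time test with finite-sample level attains it (Theorem 4).
- We show that a joint spectral analysis detects the dependence, and partly recovers the shared factors, in a region where the leading eigenvectors of each graph are asymptotically orthogonal to all of its latent coordinates (Lemma 1 and Theorem 2).
- We show that the detectable correlation drops by a power of $n$ once one graph can be embedded, and we find its order (Theorems 1 and 3). The constant is exact when $p\asymp q\le n^{1/2-\varepsilon}$ (Theorem 5).
- We prove that no dependence carried by boundedly many coordinates, Gaussian or not, is detectable when $\limsup(\theta_1+\theta_2)<1$ (Theorem 6).

Section 2 sets up the model. Section 3 defines the statistics and states the main results. Section 4 gives two extensions, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

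## 2 Independence Test in High-Dimensional Random Graphs

### 2.1 Latent Positions and Kernels

Let $(x_i,y_i)$, $i\le n$, be independent copies of $(x,y)\in\mathbb R^p\times\mathbb R^q$, forming the rows of $\mathbf X$ and $\mathbf Y$. Given the positions, all edges are independent. The pair $ij$ is an edge of $G_1$ with probability $K(x_i,x_j)$ and of $G_2$ with probability $L(y_i,y_j)$. We observe the adjacency matrices $\mathbf A_1,\mathbf A_2$ and test $H_0$: $x$ and $y$ are independent. The dimensions and the latent law may depend on $n$.

**Assumption 1.** We have $x\sim N(0,I_p)$, $y\sim N(0,I_q)$ and $\min(p,q)\ge n^{\varepsilon_0}$ for some $\varepsilon_0>0$. After unknown rotations, $x=(\xi,x^\circ)$ and $y=(\eta,y^\circ)$, where $\xi,\eta\in\mathbb R^k$ with $k$ fixed, and $(\xi,\eta)$, $x^\circ$, $y^\circ$ are independent.

Write $r=\|E\xi\eta^\top\|$ for the operator norm of the cross-covariance. Let $\Xi$ and $H$ be the $n\times k$ matrices of shared factors. The dependence is *Gaussian* if $(\xi,\eta)$ is jointly normal.

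**Assumption 2.** The kernel is
$$K(x,x')=f\big(|x|^2/p,\ |x'|^2/p,\ \langle x,x'\rangle/p\big),$$
where $f$ is a fixed measurable $[0,1]$-valued function, symmetric in its first two arguments and $C^3$ near $(1,1,0)$. Its value $f_0$ and partial derivatives $f_1,f_3,f_{12},\dots$ at that point satisfy $0<f_0<1$, $f_3>0$, and either $f_1\ne0$ or $f_{12}=0$. The same holds for $L$, with $q$ and a function $g$.

Examples are the Gaussian kernel $\exp\{-|x-x'|^2/(\sigma^2p)\}$, the Laplace kernel $\exp(-c|x-x'|/\sqrt p)$, a logistic function of $\langle x,x'\rangle/p$, and smooth functions of $\cos\angle(x,x')$ with positive slope at zero. The bandwidth is on the scale of a typical distance. Both assumptions are in force throughout.

### 2.2 Detectability and Signal Strength

**Definition 1.** Let $\mathbb P_1$ be the law of $(G_1,G_2)$ and $\mathbb P_0$ the product of its marginals. The dependence is *undetectable* if $\mathbb P_0(E_n)\to0$ implies $\mathbb P_1(E_n)\to0$ for all events $E_n$.

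In that case no test is consistent, meaning that no test has both error probabilities tending to zero, even if it knows the kernels and the alternative. Define
$$\theta_1=\frac{n}{p^2}\,\frac{f_3^2}{f_0(1-f_0)},\qquad \theta_2=\frac{n}{q^2}\,\frac{g_3^2}{g_0(1-g_0)}.$$

**Definition 2.** The graph $G_l$ is *weak* if $\limsup\theta_l<1$, and then $s_l=\theta_l/(1-\theta_l)$. It is *strong* if $\liminf\theta_l>1$, and then $s_1=n/p$ or $s_2=n/q$, respectively.

## 3 Sample Graph Correlations

### 3.1 Approximation of Adjacency Matrices

Let $\hat e_l$ be the edge density of $G_l$ and put $\bar{\mathbf A}_l=\mathbf A_l/\{n\hat e_l(1-\hat e_l)\}^{1/2}$. Ratios with a zero denominator are read as zero. Let $V_l\subset\mathbb R^n$ be the orthogonal complement of $\mathbf 1$ and the degree vector $\mathbf A_l\mathbf 1$. By the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenvectors of $G_l$, we mean those of $\bar{\mathbf A}_l$ compressed to $V_l$.

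**Lemma 1.** Suppose $p=O(\sqrt n)$.

(i) There is a normalized Wigner matrix $\mathbf W_1$, independent of all latent positions, such that
$$\sup_{w\in V_1,\,|w|=1}\big|w^\top(\bar{\mathbf A}_1-\mathbf W_1-\sqrt{\theta_1}\,\mathbf X\mathbf X^\top/n)w\big|=o_P(\sqrt{\theta_1}).$$

(ii) If $G_1$ is strong then, with probability tending to one, between $p-2$ and $p$ eigenvalues exceed $1+\lambda_1/2$. Every unit vector $w$ in the span of their eigenvectors has $|\mathbf X^\top w|^2\ge cn$, for a constant $c>0$.

(iii) If $G_1$ is weak and $d=o(n)$, then $|\mathbf X^\top w|^2=o_P(n)$ uniformly over unit vectors in the span of the first $d$ eigenvectors.

The same holds for $G_2$, with $\mathbf W_1$, $\mathbf W_2$ and the positions mutually independent.

### 3.2 Definition

**The joint spectral statistic.** Let
$$\mathcal A=\{(a_1,a_2,\rho)\in(0,1)^3:\ \rho^4a_1a_2<(1-a_1)(1-a_2)\},\qquad \Gamma=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}.$$
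For $z=(z_1,z_2)\in\mathbb R^{2n}$, put
$$Q(z)=\sum_{l=1}^2\big(\sqrt{a_l}\,z_l^\top\bar{\mathbf A}_lz_l-a_l|z_l|^2\big),\qquad D(z)=z^\top(\Gamma^{-1}\otimes I_n)z.$$
Define $T_n$ as the maximum of $Q(z)$ over $z\in V_1\times V_2$ with $D(z)=1$, and over the points of $\mathcal A$ on a grid of mesh $1/\lceil\log n\rceil$. This requires $O(\log^3n)$ eigenvalue computations. The form $D-Q$ is a two-graph analogue of the Bethe Hessian (Saade, Krzakala and Zdeborová, 2014).

**The split graph correlation.** Fix a set $I$ of $m\ge4$ vertices and let $J$ be its complement. Apply the rule of Lemma 1(ii) to the subgraph of $G_1$ on $J$, and collect the selected eigenvectors in $\hat{\mathbf U}$. Embed $i\in I$ as
$$\hat x_i=\hat{\mathbf U}^\top(A_{1,ji})_{j\in J},$$
an out-of-sample embedding in the sense of Levin et al. (2021). Put $\hat K_{ij}=\langle\hat x_i,\hat x_j\rangle$. For the second graph, either embed in the same way and put $\hat L_{ij}=\langle\hat y_i,\hat y_j\rangle$, or leave it unembedded and put $\hat L_{ij}=A_{2,ij}$.

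Let $\tilde K,\tilde L$ be the U-centered versions on $I$. As in Wen, Wang and Zhu (2023), set
$$\mathrm{gCov}=\frac{\langle\tilde K,\tilde L\rangle}{m(m-3)},\qquad \mathrm{gCor}=\frac{\langle\tilde K,\tilde L\rangle}{\|\tilde K\|_F\|\tilde L\|_F}.$$

### 3.3 Main Results

The first theorem applies to all tests, whatever their running time.

**Theorem 1.** Suppose the dependence is Gaussian and each graph is weak or strong. If $\limsup r^4s_1s_2<1$, the dependence is undetectable.

For two weak graphs, the joint spectral statistic attains this bound. Joint normality is not needed.

**Theorem 2.** Suppose $(\theta_1,\theta_2,r)\to(\bar\theta_1,\bar\theta_2,\bar r)$, where $\bar\theta_1,\bar\theta_2\le1$ and
$$\bar r^4\bar\theta_1\bar\theta_2>(1-\bar\theta_1)(1-\bar\theta_2).$$
Let $T_n^\pi$ be the statistic computed after a uniformly random relabeling of $G_2$. Then $T_n^\pi\le1+o_P(1)$. Moreover, for some $c>0$ and with probability tending to one, $T_n\ge1+c$ and every maximizer $z$ satisfies
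$$|\Xi^\top z_1|^2+|H^\top z_2|^2\ge cn.$$

When a graph is strong, the split graph correlation attains the order in Theorem 1.

**Theorem 3.** Suppose the dependence is Gaussian, $m\le n/2$, and $\liminf(1-m/n)\theta_1>1$. Consider either of the following cases.

- The sequence $\theta_2$ is bounded, $G_2$ is left unembedded, and $\tilde s_2=\theta_2$.
- We have $\liminf(1-m/n)\theta_2>1$, $G_2$ is embedded, and $\tilde s_2=n/q$.

If $(m/n)^2r^4s_1\tilde s_2\to\infty$, then $m\cdot\mathrm{gCor}\to\infty$ in probability.

**Remark 1.** Under $H_0$, $m\cdot\mathrm{gCor}=O_P(1)$ by Lemma A5. Take $m/n$ to be a small constant. If one graph is strong and the other is weak or strong, the dependence is then detectable whenever $r^4s_1s_2\to\infty$. For $p,q\asymp\sqrt n$, the critical correlation has order $1$, $n^{-1/8}$ or $n^{-1/4}$ according as zero, one or two of the graphs are strong.

### 3.4 Permutation Test

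Draw $n$ independent random permutations and let
$$P_0=\frac{1+\#\{\pi:T_n^\pi\ge T_n\}}{n+1}.$$
Take $m=\max(4,\lceil n/\log n\rceil)$. For $l=1,2$, compute gCor with only $G_l$ embedded, and let $P_l=2/\{m(m-3)\,\mathrm{gCor}^2\}$ if $\mathrm{gCor}>0$ and $P_l=1$ otherwise. The proposed p-value is
$$P=\min\{1,3P_0,3P_1,3P_2\}.$$
It uses neither the kernels nor $p,q,k,r$.

**Theorem 4.** Under $H_0$, $\mathbb P(P\le\alpha)\le\alpha$ for every $\alpha$ and sample size. Now suppose the dependence is Gaussian, $r\in(0,1]$ is fixed, and $\theta_l\to\bar\theta_l\in(0,\infty)$. Let
$$\Lambda=\lambda_{\max}\begin{pmatrix}\bar\theta_1&r^2\sqrt{\bar\theta_1\bar\theta_2}\\ r^2\sqrt{\bar\theta_1\bar\theta_2}&\bar\theta_2\end{pmatrix}.$$

- If $\Lambda>1$, then $P\to0$ in probability.
- If $\Lambda<1$, the dependence is undetectable.

**Remark 2 (Gaussian benchmark).** Let $p=q$ and $K=L=\exp(-|x-x'|^2/p)$. Then $\theta_l=4n/\{(e^2-1)p^2\}$, and the critical dimension is
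$$p^*=\Big\{\frac{4(1+r^2)\,n}{e^2-1}\Big\}^{1/2}\approx0.79\sqrt{(1+r^2)n}.$$
The leading eigenvectors of each graph already become uninformative at $p^*/\sqrt{1+r^2}$.

## 4 Extensions

### 4.1 Extension to Lower Dimensions

Well below dimension $\sqrt n$, the constant in Theorem 1 is again exact. Embed both graphs with $|J|=\lceil n/\log n\rceil$, and let $d_1,d_2$ be the selected dimensions. Let $\hat r$ be the largest sample canonical correlation of $(\hat x_i,\hat y_i)_{i\in I}$, and put $R_n=\sqrt n\,\hat r/(\sqrt{d_1}+\sqrt{d_2})$.

**Theorem 5.** Suppose the dependence is Gaussian and $p\asymp q\le n^{1/2-\varepsilon}$ for some $\varepsilon>0$. Under $H_0$, $R_n\to1$ in probability. If $\liminf nr^2/\sqrt{pq}>1$, then $R_n\ge1+c$ with probability tending to one, for some $c>0$.

In this regime, the proof of Theorem 1 reveals both sets of positions up to rotation. Observing only the graphs therefore costs nothing at the level of the threshold.

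### 4.2 Extension to Non-Gaussian Dependence

**Theorem 6.** If $\limsup(\theta_1+\theta_2)<1$, every dependence allowed by Assumption 1 is undetectable.

The constant is sharp. For $\xi=\eta$, Theorem 4 gives $\Lambda=\bar\theta_1+\bar\theta_2$.

## 5 Discussion

In the model studied here, the detection boundary depends on each kernel only through its value and slope at a typical pair of positions. Not knowing the kernels does not move the boundary, and neither does a restriction to polynomial time.

Several questions remain open. We do not treat $\Lambda=1$. When a graph is strong and $r\to0$, we obtain the exact constant only under the conditions of Theorem 5, and otherwise only the order. Sparse graphs, hard-threshold kernels, anisotropic positions and a growing number of shared factors are outside our assumptions.

---

# Supplementary Material

Constants $c,C$ do not depend on $n$, and "whp" means with probability tending to one. By rotation invariance, the shared factors are the first $k$ coordinates. In the Gaussian case we may take $E\xi\eta^\top=\mathbf R=\mathrm{diag}(r_1,\dots,r_k)$ with $0\le r_a\le r_1=r$. Write $\mathbf C=Exy^\top$.

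## A External Results

**Lemma A1** (Tropp, 2016). Let $Z_i$ be independent centered matrices with at most $n$ rows and columns, and let $v=\max(\|\sum EZ_iZ_i^\top\|,\|\sum EZ_i^\top Z_i\|)$. Then
$$E\Big\|\sum Z_i\Big\|\le C\sqrt{v\log n}+C\log n\,\big(E\max_i\|Z_i\|^2\big)^{1/2}.$$

**Lemma A2.** Let $(x_i,y_i)$ be i.i.d. with standard Gaussian marginals and cross-covariance $\mathbf C$, where $p+q=o(n)$. If $\mathbf B$ is independent of them and has bounded norm, then
$$\|n^{-1}\mathbf X^\top\mathbf B\mathbf Y-n^{-1}\mathrm{tr}(\mathbf B)\,\mathbf C\|=o_P(1).$$
The case $\mathbf Y=\mathbf X$ is included.

This is the Hanson–Wright argument (Rudelson and Vershynin, 2013). For fixed unit vectors, Bernstein's inequality on the diagonal and decoupling off the diagonal give deviation probability $Ce^{-cn}$. Nets of size $9^{p+q}$ finish the proof.

**Lemma A3.** Let $B_0,B_1,B_2$ be symmetric $2\times2$ matrices. Let $\mathsf s_1,\mathsf s_2$ be free standard semicircular elements with trace $\varphi$, and put $\mathsf h=B_0\otimes1+\sum_lB_l\otimes\mathsf s_l$.

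(a) (Anderson, 2013.) If the $\mathsf s_l$ are replaced by independent normalized Wigner matrices with bounded entries, the extreme eigenvalues converge to those of $\mathsf h$. Together with asymptotic freeness, this gives convergence of the normalized block traces of the resolvent to the right of the spectrum.

(b) (Lehner, 1999.) $\lambda_{\max}(\mathsf h)=\inf_{Z\succ0}\lambda_{\max}(Z^{-1}+B_0+\sum_lB_lZB_l)$.

(c) (Haagerup and Thorbjørnsen, 2005.) For $u>\lambda_{\max}(\mathsf h)$, the matrix $G(u)=(\mathrm{id}\otimes\varphi)(u-\mathsf h)^{-1}$ satisfies $G^{-1}=u-B_0-\sum_lB_lGB_l$.

**Lemma A4** (Benaych-Georges and Nadakuditi, 2012). Let $\mathbf Z$ be a $p\times q$ standard Gaussian matrix with $p\asymp q\to\infty$. Let $\mathbf B$ be deterministic, with bounded rank and norm $\sigma$. Then $\|\mathbf B+\mathbf Z\|^2$ is asymptotic in probability to $(\sqrt p+\sqrt q)^2$ if $\sigma^2\le\sqrt{pq}$, and to $(\sigma^2+p)(\sigma^2+q)/\sigma^2$ otherwise.

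**Lemma A5** (see Székely and Rizzo, 2014). U-centering is the orthogonal projection onto symmetric matrices with zero diagonal and zero row sums. It annihilates matrices of the form $(u_i+u_j)$. The quantity $\langle\tilde a,\tilde b\rangle/\{m(m-3)\}$ is the average of
$$a_{ij}b_{ij}-2a_{ij}b_{il}+a_{ij}b_{lt}$$
over distinct indices. The range of the projection is an irreducible representation of the symmetric group, of dimension $m(m-3)/2$. Schur orthogonality therefore gives $E_\pi\mathrm{gCor}^2\le2/\{m(m-3)\}$ under a random relabeling of one matrix.

We also use two consequences of Mehler's expansion for jointly normal vectors. First, if $Eh(x)=0$, then $\|E[h(x)\mid y]\|_2\le r\|h\|_2$ (Gebelein's inequality). Second, for $\|\mathbf C\|,\|\mathbf C'\|<1$, the densities relative to independence have inner product $\det(I-\mathbf C^\top\mathbf C')^{-1}$.

## B Internal Results

### Proof of Lemma 1

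**Step 1: Expansion of the kernel.** Drop the graph index. Put $\zeta=|x|^2/p-1$ and $t=\langle x,x'\rangle/p$. Taylor's theorem and the boundedness of $f$ give
$$K=\alpha(x)+\alpha(x')+f_3t+f_{12}\zeta\zeta'+f_{13}(\zeta+\zeta')t+\tfrac12f_{33}(t^2-1/p)+R,\tag{1}$$
where $\alpha=\text{const}+f_1\zeta+f_{11}\zeta^2/2$ and $|R|\le C(|\zeta|^3+|\zeta'|^3+|t|^3)$. Whp all $|\zeta_i|$ and all $|t_{ij}|$, $i\ne j$, are at most $\delta=p^{-1/2}\log n$. Also $\mathbf X^\top\mathbf X/n=I+o_P(1)$.

The off-diagonal matrix of remainders has Frobenius norm $O_P(np^{-3/2})$. The matrix $((\zeta_i+\zeta_j)t_{ij})$ has norm $O_P(\delta n/p)$. Next,
$$t^2-1/p=p^{-2}\langle xx^\top-I,\ x'x'^\top-I\rangle+(\zeta+\zeta')/p.$$
The integral operator with this kernel has norm $O(p^{-3/2})$ and Hilbert–Schmidt norm $O(1/p)$. The expected trace of the fourth power of the corresponding off-diagonal matrix is thus $O(n^4p^{-5}+n^3p^{-4})$. Hence
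$$\|(t_{ij}^2-1/p)_{i\ne j}\|=o_P(n/p).\tag{2}$$

**Step 2: The edge noise.** Write $A_{ij}=1\{U_{ij}\le K_{ij}\}$ with independent uniform variables, and let $A^0_{ij}=1\{U_{ij}\le f_0\}$. Set $v_0=f_0(1-f_0)$ and $\mathbf W=(\mathbf A^0-E\mathbf A^0)/\sqrt{nv_0}$. Given $\mathbf X$, the entries of $\mathbf A-\mathbf A^0$ are independent with variance $O(\delta)$. By Lemma A1, their centered matrix has norm $o_P(\sqrt n)$. Diagonal corrections have norm $O_P(1)$, and $\sqrt n=O(n/p)$. Therefore
$$\mathbf A=\boldsymbol\alpha\mathbf 1^\top+\mathbf 1\boldsymbol\alpha^\top+f_{12}\boldsymbol\zeta\boldsymbol\zeta^\top+\sqrt{nv_0}\,\mathbf S_\theta+o_P(n/p),\qquad \mathbf S_\theta=\mathbf W+\sqrt\theta\,\mathbf X\mathbf X^\top/n.$$
For a unit vector $w\in V$, the identities $w^\top\mathbf A\mathbf 1=w^\top\mathbf 1=0$ give $f_1\langle w,\boldsymbol\zeta\rangle=O_P(\sqrt n/p)$, uniformly in $w$. Since $f_1\ne0$ or $f_{12}=0$,
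$$f_{12}\langle w,\boldsymbol\zeta\rangle=O_P(\sqrt n/p).\tag{3}$$
As $\hat e\to f_0$, part (i) follows.

**Step 3: The spectrum.** Pass to a subsequence on which $\theta$ has a limit. For $u>2$, the number of eigenvalues of $\mathbf S_\theta$ above $u$ equals whp the number of eigenvalues of $\sqrt\theta\,\mathbf X^\top(u-\mathbf W)^{-1}\mathbf X/n$ above one. For bounded $\theta$, Lemma A2 shows that this matrix is
$$\tfrac12\sqrt\theta\,\big(u-\sqrt{u^2-4}\big)I+o_P(1).$$
Thus, for a strong graph, the top $p$ eigenvalues are $(1+o_P(1))(\sqrt\theta+1/\sqrt\theta)$. Weyl's inequality gives the same conclusion when $\theta\to\infty$. The other eigenvalues are at most $2+o_P(1)$.

Since $V$ has codimension at most two, part (i) and interlacing give the count in (ii). For $w$ in the selected span,
$$\sqrt\theta\,|\mathbf X^\top w|^2/n\ge1+\lambda_1/2-2-o_P(\sqrt\theta)\ge c\sqrt\theta.$$

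The same calculation at $\theta=1$ gives $\lambda_{\max}(\mathbf S_1)\le2+o_P(1)$. In (iii), the semicircle law and interlacing give $w^\top\mathbf S_\theta w\ge2-o_P(1)$. Subtracting yields $(1-\sqrt\theta)|\mathbf X^\top w|^2/n=o_P(1)$. ∎

### Proofs of Theorems 1 and 6

**Step 1: A criterion for undetectability.** We enlarge each graph to an observation $Z_l$ with marginal law $\mathsf P_l$, and choose a dominating probability measure $\mathsf Q_l$. Let $\mathsf Q=\mathsf Q_1\otimes\mathsf Q_2$. It suffices to find a measure $\tilde{\mathbb P}_1\le\mathbb P_1$ of mass $1-o(1)$ such that
$$\mathcal M:=E_{\mathsf Q}(d\tilde{\mathbb P}_1/d\mathsf Q)^2=O(1).\tag{4}$$
Indeed, the event $\{d\mathsf P_l/d\mathsf Q_l<\epsilon\}$ has probability at most $\epsilon$ under $\mathsf P_l$, and hence under $\mathbb P_1$. Off these two events, $\mathsf Q\le\epsilon^{-2}\mathbb P_0$. Cauchy–Schwarz gives
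$$\mathbb P_1(E)\le2\epsilon+o(1)+\epsilon^{-1}\{\mathcal M\,\mathbb P_0(E)\}^{1/2}.$$

**Step 2: Enlarging a weak graph.** Here $n\le Cp^2$. Reveal each $\sigma_i=|x_i|^2$ and each direction $\omega_i=x_i^\circ/|x_i^\circ|$. The directions are uniform and independent of $(\xi_i,\sigma_i)_i$, and
$$\langle x_i,x_j\rangle=\langle\xi_i,\xi_j\rangle+\{(\sigma_i-|\xi_i|^2)(\sigma_j-|\xi_j|^2)\}^{1/2}\langle\omega_i,\omega_j\rangle.\tag{5}$$
Let $\mathcal W$ be the event that, for all $i\ne j$,
$$|\sigma_i-p|\le\sqrt p\log n,\qquad|\langle\omega_i,\omega_j\rangle|\le\frac{\log n}{\sqrt p},\qquad\sum_{j\ne i}\langle\omega_i,\omega_j\rangle^2\le\frac{2n}p.$$
Fix a small $\epsilon>0$. Let $\mathcal S$ be the set of $\Xi$ with
$$\max_i|\xi_i|\le\log n,\qquad\sum_i|\xi_i|^8\le Cn,\qquad\Xi^\top\Xi\preceq(1+\epsilon)nI.$$
Both events hold whp.

Under $\mathsf Q_1$, the revealed variables have their true law. Given them, the edges are independent, with probabilities
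$$\pi_{ij}=f\big(\sigma_i/p,\ \sigma_j/p,\ \{(\sigma_i-k)(\sigma_j-k)\}^{1/2}\langle\omega_i,\omega_j\rangle/p\big)$$
on $\mathcal W$, and $1/2$ elsewhere. This reference law retains the unshared geometry and the degree effects.

Put $h_i=|\xi_i|^2-k$. Expanding (5) and $f$ on $\mathcal W\cap\mathcal S$ gives
$$\delta_{ij}:=\frac{K_{ij}-\pi_{ij}}{\sqrt{\pi_{ij}(1-\pi_{ij})}}=\mu_{ij}\langle\xi_i,\xi_j\rangle+\nu_{ij}h_i+\nu_{ji}h_j+e_{ij}.\tag{6}$$
The coefficients $\mu_{ij},\nu_{ij}$ depend only on the revealed variables, and $|\nu_{ij}|\le C|\langle\omega_i,\omega_j\rangle|/p$. Uniformly,
$$\mu_{ij}^2=(1+o(1))\frac{\theta_1}n,\qquad\sum_j\nu_{ij}^2\le\frac Cp,\qquad|e_{ij}|\le\frac{C(1+|\xi_i|^4+|\xi_j|^4)}{p^2}.\tag{7}$$

**Step 3: The second-moment kernel.** Let $\ell(\sigma;\xi)$ be the density of $|\xi|^2+\chi^2_{p-k}$ relative to $\chi^2_p$. Let $\mathcal L_\Xi$ be the density, relative to $\mathsf Q_1$, of the law of $Z_1$ given $\Xi$, restricted to $\mathcal W$. For $\Xi,\Xi'\in\mathcal S$,
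$$\mathcal K(\Xi,\Xi'):=E_{\mathsf Q_1}\mathcal L_\Xi\mathcal L_{\Xi'}=E\Big[1_{\mathcal W}\prod_i\ell(\sigma_i;\xi_i)\ell(\sigma_i;\xi_i')\prod_{i<j}(1+\delta_{ij}\delta_{ij}')\Big].$$
We compare kernels in the positive semidefinite order $\preceq$. By the Schur product theorem, products and exponentials preserve this order among positive semidefinite kernels. Applying Cauchy–Schwarz to (6),
$$\delta_{ij}\delta_{ij}'\preceq\frac{(1+\epsilon)\theta_1}{n}\langle\xi_i,\xi_j\rangle\langle\xi_i',\xi_j'\rangle+C\big(\nu_{ij}^2h_ih_i'+\nu_{ji}^2h_jh_j'+e_{ij}e_{ij}'\big).$$
Consequently,
$$\prod_{i<j}(1+\delta_{ij}\delta_{ij}')\preceq\exp\Big\{\frac{(1+\epsilon)\theta_1}{2n}\|\Xi^\top\Xi'\|_F^2+\frac Cp\sum_ih_ih_i'+C\sum_{i<j}e_{ij}e_{ij}'\Big\}.$$
By (7), the last sum is pointwise $O(n^2/p^4)=O(1)$. Put $\Delta_0(\xi,\xi')=E\,\ell(\sigma;\xi)\ell(\sigma;\xi')-1$. Integrating over the revealed variables, we obtain a kernel $\mathcal K^+\succeq\mathcal K$ that satisfies, pointwise,
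$$0\le\mathcal K^+\le C\exp\Big\{\frac{(1+\epsilon)\theta_1}{2n}\|\Xi^\top\Xi'\|_F^2+\sum_i\Delta(\xi_i,\xi_i')\Big\}.\tag{8}$$
Here $\Delta=\Delta_0+Chh'/p$ when $|\xi|,|\xi'|\le\log n$, and $\Delta=0$ otherwise.

**Step 4: The single-vertex term.** Suppose the pairs $(\xi_i,\xi_i')$ are i.i.d. jointly normal, with standard marginals and cross-covariance $\tau$. We claim that for each fixed $j\ge1$,
$$E\exp\Big\{j\sum_i\Delta(\xi_i,\xi_i')\Big\}\le C\exp(Cn\|\tau\|^2/p).\tag{9}$$

Let $u=|\xi|^2\le\log^2n$. The chi-square densities give
$$\log\ell(\sigma;\xi)\le F(\sigma):=\frac k2\log\frac p\sigma+\frac u2\Big(1-\frac{p-k-2}{\sigma}\Big).$$
On $|\sigma-p|\le p^{2/3}$, both $F(p)$ and $F'$ are $O((1+u)/p)$, and $F''=O((1+u)/p^2)$. For $\sigma=u+\chi^2_{p-k}$, we have $E(\sigma-p)=u-k$ and $E(\sigma-p)^2=O(p)$. The complementary range contributes at most $C\exp(\log^2n-cp^{1/3})$ to $Ee^F$. A second-order expansion therefore gives
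$$1+\Delta_0(\xi,\xi)\le Ee^{F}\le1+C(1+u)^2/p.$$
Since $\Delta_0$ is a covariance kernel, it follows that
$$|\Delta(\xi,\xi')|\le C(1+|\xi|^2)(1+|\xi'|^2)/p.$$
In particular, $\sup|\Delta|=o(1)$ and $E\Delta^2\le C/p^2$.

When $\tau=0$, the nonnegative function $1+\Delta_0$ has mean one and $h$ has mean zero. Gaussian tails then give $E\Delta\le n^{-2}$. When $\|\tau\|\le1/2$, the density of the pair relative to independence is $1+\xi^\top\tau\xi'$ plus a term of $L^2$ norm $O(\|\tau\|^2)$. Since $\Delta$ is even in each argument,
$$E\Delta\le n^{-2}+C\|\tau\|^2/p.$$
For $\|\tau\|>1/2$, the same bound follows from $E|\Delta|\le C/p$. Thus
$$Ee^{j\Delta}\le1+C(n^{-2}+\|\tau\|^2/p+p^{-2}),$$
which proves (9).

**Step 5: Two weak graphs.** Let $\Sigma$ be the covariance matrix of $(\xi,\eta)$. Define $\tilde{\mathbb P}_1$ by imposing $\mathcal W$ and $\mathcal S$ for both graphs, together with
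$$[\Xi,H]^\top[\Xi,H]\preceq(1+\epsilon)n\Sigma.$$
Then $\mathcal M$ is the integral of $\mathcal K_1\mathcal K_2$ over two independent restricted copies of $(\Xi,H)$. It can only increase when the kernels are replaced by $\mathcal K_1^+\mathcal K_2^+$. Apply (8), Hölder's inequality, and (9) with $\tau=0$. It remains to bound
$$E\exp\Big\{\frac{\theta_1'}{2n}\|\Xi^\top\Xi'\|_F^2+\frac{\theta_2'}{2n}\|H^\top H'\|_F^2\Big\},\qquad\theta_l'=(1+\epsilon)^2\theta_l,\tag{10}$$
where we keep the restriction on the primed copy only.

In the Gaussian case, condition on that copy. The matrix $[\Xi,H]^\top[\Xi',H']/\sqrt n$ is then centered Gaussian with covariance at most $(1+\epsilon)\Sigma\otimes\Sigma$. With $\theta_l''=(1+\epsilon)\theta_l'$, the expectation (10) is at most
$$\prod_{a,b\le k}\big\{(1-\theta_1'')(1-\theta_2'')-r_a^2r_b^2\theta_1''\theta_2''\big\}^{-1/2}.$$
This is bounded for small $\epsilon$ when $\limsup r^4s_1s_2<1$.

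For an arbitrary coupling, apply Hölder's inequality to (10) with exponents $(\theta_1+\theta_2)/\theta_l$. Each factor involves only one Gaussian marginal. By the same conditioning, it is bounded when $\limsup(\theta_1''+\theta_2'')<1$. This proves Theorem 6.

**Step 6: One strong graph.** Let $G_1$ be strong and $G_2$ weak. Reveal $\tilde{\mathbf X}$, the matrix $\mathbf X$ multiplied by an independent Haar rotation. The graph $G_1$ can be simulated from it. Take $Z_1=\tilde{\mathbf X}$ and $\mathsf Q_1=\mathsf P_1$. Then $\Xi=\tilde{\mathbf X}U$ for a uniform orthonormal $k$-frame $U$ independent of $\tilde{\mathbf X}$.

Let $O=U^\top U'$ for two independent frames. For a $k\times k$ standard Gaussian matrix $Z$ and every convex function $F$,
$$EF(O)\le EF(Z/c_p),\qquad c_p^2\sim p.\tag{11}$$
To see this, write a $p\times k$ Gaussian matrix in polar form as $US$. The factors are independent and $ES=c_pI$, so Jensen's inequality applies.

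Impose $\mathcal W$ and $\mathcal S$ for $G_2$ only. Then $\mathcal M\le E[\mathcal K_2^+(H,H');\,H,H'\in\mathcal S]$, where $H,H'$ are conditionally i.i.d. given $\tilde{\mathbf X}$. Given $O$, their rows form i.i.d. normal pairs with cross-covariance $\tau=\mathbf RO\mathbf R$.

Given also $H'\in\mathcal S$, the matrix $H^\top H'/\sqrt n$ is Gaussian. Its covariance is at most $(1+\epsilon)I$, and its mean has squared norm at most $(1+\epsilon)^2n\|\tau\|_F^2$. The noncentral chi-square formula, (8), (9) and Hölder's inequality give
$$\mathcal M\le C\,E\exp\Big[\tfrac12\|O\|_F^2\big\{(1+C'\epsilon)\,r^4ns_2+Cr^4n/q\big\}\Big],$$
with $C'$ independent of $\epsilon$. By hypothesis, $r^4ns_2\le(1-c)p$. Also $(r^4n/q)^2\le Cr^4ns_2\le Cp$, so $r^4n/q=o(p)$. For small $\epsilon$, (11) yields (4).

**Step 7: Two strong graphs.** Reveal both position matrices up to independent rotations. Here $nr^4\le pq/n=O(1)$, so $r\to0$. With independent overlap matrices $O_1,O_2$, Mehler's formula gives
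$$\mathcal M=E\det(I-\mathbf RO_1\mathbf RO_2^\top)^{-n}\le C\,E\exp\{n\,\mathrm{tr}(\mathbf RO_1\mathbf RO_2^\top)\}.$$
Applying (11) twice bounds this by
$$C\prod_{a,b\le k}\Big\{1-(1+o(1))\frac{n^2r_a^2r_b^2}{pq}\Big\}^{-1/2}=O(1).$$
This completes the proof of Theorem 1. ∎

### Proof of Theorem 2

The hypothesis forces $\bar\theta_l>0$, so $p,q=O(\sqrt n)$. Since $|z|^2\le2D(z)$, Lemma 1(i) allows us to replace each $\bar{\mathbf A}_l$ by its approximation, at a uniform cost $o_P(1)$. After this replacement, for a fixed point of $\mathcal A$,
$$D(z)-Q(z)=z^\top(\mathbf N-\mathbf F\mathbf F^\top)z,$$
where $c_l=(a_l\bar\theta_l)^{1/2}<1$ and
$$\mathbf N=\{\Gamma^{-1}+\mathrm{diag}(a_1,a_2)\}\otimes I_n-\mathrm{diag}(\sqrt{a_1}\mathbf W_1,\sqrt{a_2}\mathbf W_2),\qquad\mathbf F=\frac{\mathrm{diag}(\sqrt{c_1}\mathbf X,\sqrt{c_2}\mathbf Y)}{\sqrt n}.$$

**Step 1: The noise matrix.** We show that $\mathbf N\succeq cI$ whp, and that the normalized block traces of $\mathbf N^{-1}$ converge to $\Gamma$.

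Membership in $\mathcal A$ says that the positive matrix $(a_l\Gamma_{lj}^2)$ has spectral radius below one. Let $\nu>0$ be its Perron vector. Apply Lemma A3(b) to the free model $\mathsf h$ of $-\mathbf N$, with $Z=\{\Gamma^{-1}-\epsilon\,\mathrm{diag}(\nu)\}^{-1}$. The matrix in that formula is
$$\epsilon\,\mathrm{diag}\Big(a_l\sum_j\Gamma_{lj}^2\nu_j-\nu_l\Big)+O(\epsilon^2),$$
which is negative definite for small $\epsilon$. Hence $\lambda_{\max}(\mathsf h)<0$.

For $u\ge0$, Lemma A3(c) gives
$$G(u)^{-1}=uI+\Gamma^{-1}+\mathrm{diag}\{a_l(1-G_{ll}(u))\}.$$
For $u>0$, the inequality $G(u)\preceq\Gamma$ therefore implies $G(u)\prec\Gamma$. It holds for large $u$, so by continuity it holds for all $u\ge0$. Put $\delta_l=1-G_{ll}(0)\ge0$ and $B=\mathrm{diag}(a_l\delta_l)$. From
$$G(0)=(\Gamma^{-1}+B)^{-1}\succeq\Gamma-\Gamma B\Gamma$$
we get $\delta_l\le\sum_j\Gamma_{lj}^2a_j\delta_j$. The spectral radius condition forces $\delta=0$, so $G(0)=\Gamma$. Lemma A3(a) proves both claims.

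Lemma A2 now yields, in operator norm,
$$\mathbf F^\top\mathbf N^{-1}\mathbf F=\begin{pmatrix}c_1I&\rho\sqrt{c_1c_2}\,\mathbf C\\ \rho\sqrt{c_1c_2}\,\mathbf C^\top&c_2I\end{pmatrix}+o_P(1).\tag{12}$$

**Step 2: The permuted statistic.** The relabeled $\mathbf W_2$ is a Wigner matrix independent of the permutation matrix $\Pi$. If $\mathbf B$ is the off-diagonal block of the resulting $\mathbf N^{-1}$, then
$$E_\Pi|n^{-1}\mathrm{tr}(\mathbf B\Pi)|\le n^{-2}\sum_{i,j}|B_{ij}|\le\|\mathbf B\|/\sqrt n.$$
Thus (12) holds with zero off-diagonal blocks. Since $c_l<1$, we have $\mathbf N\succeq\mathbf F\mathbf F^\top$ whp. That is, $Q\le D$ on all of $\mathbb R^{2n}$.

The unrestricted maximum of $Q/D$ is the top eigenvalue of the matrix of $Q$ conjugated by $\Gamma^{1/2}\otimes I_n$. The approximating matrices have bounded norms whp, so this maximum is equicontinuous in $(a_1,a_2,\rho)\in[0,1]^3$. A finite net in $\mathcal A$ gives $T_n^\pi\le1+o_P(1)$.

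**Step 3: A test vector under the alternative.** Choose $t<1$ so close to one that
$$t\,\bar r^4\bar\theta_1\bar\theta_2>(1-t\bar\theta_1)(1-t\bar\theta_2).$$
Put $a_l=t\bar\theta_l$ and $\rho^4=t(1-a_1)(1-a_2)/(a_1a_2)$. Then $\rho<\bar r$, the point lies in $\mathcal A$, and
$$\rho^2\bar r^2c_1c_2>(1-a_1)(1-a_2)\ge(1-c_1)(1-c_2).$$
The deterministic matrix in (12) therefore has top eigenvalue at least $1+2c$, for some $c>0$. Its unit eigenvector $b$ is supported on the shared coordinates.

Let $z=\mathbf N^{-1}\mathbf Fb$ and $\mu=b^\top\mathbf F^\top\mathbf N^{-1}\mathbf Fb$. Whp $|z|\le C$ and $\mu\ge1+c$, and
$$Q(z)-D(z)=|\mathbf F^\top z|^2-\mu\ge\mu^2-\mu\ge c.$$

**Step 4: Projection onto $V_1\times V_2$.** Let $w$ be a vector of bounded norm determined by $(G_1,\mathbf W_1,\mathbf W_2)$. We claim that $|\Xi^\top w|+|H^\top w|=o_P(\sqrt n)$.

Let $\psi(\xi)$ be a coordinate of $\xi$ or of $E[\eta\mid\xi]$. It is centered and sub-Gaussian. Apply it to $\lfloor p/k\rfloor$ disjoint blocks of columns of $\mathbf X$. The resulting matrix $\Psi$ has i.i.d. entries, so $E\|\Psi\|^2=O(n)$. The law of $(\mathbf X,w)$ is invariant under column permutations. Hence
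$$E\langle w,\psi(\Xi)\rangle^2=O(n/p).$$
Given $(\mathbf X,w)$, the residuals $\eta_i-E[\eta_i\mid\xi_i]$ are independent and centered, and their largest conditional variance is $O_P(\sqrt n)$. The claim follows.

The space $V_1^\perp$ has an orthonormal basis of at most two vectors, determined by $G_1$. Apply the claim to their images under the blocks of $\mathbf N^{-1}$. This gives $\mathrm{dist}(z_1,V_1)=o_P(1)$, and the same argument applies to $z_2$. Projecting $z$ and moving to a nearest grid point shows that $T_n\ge1+c$ whp, after decreasing $c$.

**Step 5: Recovery.** Delete the shared columns from $\mathbf X$ and $\mathbf Y$, and call the resulting form $Q^\circ$. The remaining columns have zero cross-covariance. The argument of Step 2 therefore gives $Q^\circ\le(1+o_P(1))D$, uniformly over $\mathcal A$. For a maximizer $z$,
$$n^{-1}\big(|\Xi^\top z_1|^2+|H^\top z_2|^2\big)\ge Q(z)-Q^\circ(z)\ge c-o_P(1).\qquad∎$$

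### An embedding lemma

Let $n_0=|J|$, and condition on the positions and edges inside $J$. Center $\hat x$ at its conditional mean and multiply it by $p/(f_3\sqrt{n_0})$. This changes neither gCor nor the canonical correlations.

**Lemma 2.** Suppose $n_0\ge n/\log n$ and $\liminf n_0\theta_1/n>1$. Whp over the data in $J$,
$$\hat x=\mathbf Mx+e(x)+\nu,\qquad Ee=0,\qquad E[\nu\mid x]=0,$$
with the following properties.

(a) $\mathbf M$ has between $p-2$ and $p$ rows, and its singular values lie in $[c,C]$.

(b) For unit vectors $u$, $\|\langle u,e\rangle\|_8\le n^{-c}$ and $\|\langle u,\nu\rangle\|_8\le Cp/\sqrt{n_0}$.

(c) The projection onto $\ker\mathbf M$, restricted to the shared coordinates, has norm $o(1)$. Also $E|E[e\mid\xi]|^2=o(1)$.

*Proof.* Take $\mathbf M=\hat{\mathbf U}^\top\mathbf X_J/\sqrt{n_0}$, so that (a) follows from Lemma 1(ii). Let $\nu$ be the edge noise. Its bound is Hoeffding's inequality.

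To bound $e$, put $w=\hat{\mathbf U}u$ and insert (1) into $\sum_jw_jK(x_j,x)$. The additive terms vanish after centering, and the linear term gives $\mathbf Mx$. Uniformly in $u$, the other centered terms have $L^8$ norm $O_P(\sqrt{n_0}\,p^{-3/2}\log n)$, for the following reasons.

- For the $f_{12}$ term, use (3).
- For the $f_{13}$ term, use $\max_j|\zeta_j|\le\delta$ and $\|\mathbf X_J\|=O_P(\sqrt{n_0})$.
- The $f_{33}$ term is a Gaussian quadratic form. Its matrix has squared Frobenius norm $Cp^{-2}\sum_{j,l}w_jw_lt_{jl}^2=O_P(n_0/p^3)$, by (2) and $w\perp\mathbf 1$.
- The remainder is at most $\{\sum_jR(x_j,x)^2\}^{1/2}$.

Rescaling proves (b).

For (c), divide the coordinates into $\lfloor p/k\rfloor$ disjoint blocks of size $k$. The block traces of the projection sum to at most two. The quantities $E|E[e\mid\text{block}]|^2$ sum to at most $E|e|^2\le pn^{-2c}$. Both families are exchangeable under the law of the data in $J$, so Markov's inequality applies. ∎

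### Proof of Theorem 3

**Step 1: Normalization.** If both graphs are embedded, assume by symmetry that $p\le q$. Work on the event of Lemma 2. Let $v_i$ collect the positions and embeddings of $i\in I$. These variables are i.i.d. Put $a_{ij}=\langle\hat x_i,\hat x_j\rangle/\sqrt p$.

If $G_2$ is embedded, put $b_{ij}=\langle\hat y_i,\hat y_j\rangle/\sqrt q$ and $\beta=q^{-1/2}$. Otherwise put $\beta=1/q$ and
$$b_{ij}=A_{2,ij}-E[A_{2,ij}\mid y_i]-E[A_{2,ij}\mid y_j]+EA_{2,ij}.$$
By Lemma A5, gCor may be computed from $a$ and $b$. In both cases $\beta\sqrt p=O(1)$. Both weights have mean zero given either endpoint, and bounded fourth moments by Lemma 2(b).

Define $\mathcal Bh(v_1)=E[h(y_2)b_{12}\mid v_1]$. Then
$$\|\mathcal Bh\|_4\le C\beta\|h\|_2,\qquad E[h(y_1)h(y_2)b_{12}]\ge c\beta\|h\|_2^2\ \text{ for }h\text{ linear in }\eta.\tag{13}$$
In the embedded case, this follows from Lemma 2 and $\mathcal Bh=\langle\hat y_1,E[h\hat y]\rangle/\sqrt q$.

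In the other case, (1) shows that $E[b_{12}\mid y_1,y_2]$ equals $g_3\langle y_1,y_2\rangle/q$ plus a kernel of $L^4$ norm $O(1/q)$. By rotation invariance, the compression of that kernel to linear functions is a scalar. The Hilbert–Schmidt bound makes this scalar $O(q^{-3/2})$, and (13) follows.

**Step 2: The mean.** Let $\mathbf M_k$ be the first $k$ columns of $\mathbf M$. Then
$$\phi(y):=E[\hat x\mid y]=\mathbf M_k\mathbf R\eta+E[e\mid y].$$
By Lemma 2, the first term has mean square of order $r^2$. By Lemma 2(c) and Gebelein's inequality, the second has mean square $o(r^2)$. Applying (13) to each coordinate gives
$$\gamma:=E\,\mathrm{gCov}=Ea_{12}b_{12}=p^{-1/2}E[\langle\phi(y_1),\phi(y_2)\rangle b_{12}]\ge cr^2\beta/\sqrt p.$$
Since $\tilde s_2\asymp n\beta^2$, the hypothesis says that $\kappa:=mr^2\beta/\sqrt p\to\infty$.

**Step 3: The variance.** Use the representation in Lemma A5. Disjoint tuples are independent, and tuples with at least two common vertices contribute $O(m^{-2})$. Given one vertex, the only nonzero conditional mean is
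$$E[a_{12}b_{12}\mid v_1]=\langle\hat x_1,\mathcal B\phi(v_1)\rangle/\sqrt p.$$
Its second moment is $O(\beta^2r^2)$, by (13) and Cauchy–Schwarz. Therefore
$$\frac{\mathrm{Var}(\mathrm{gCov})}{\gamma^2}\le C\Big(\frac{\beta\sqrt p}{\kappa}+\frac1{\kappa^2}\Big)\to0.$$
Finally, $\|\tilde a\|_F$ and $\|\tilde b\|_F$ are $O_P(m)$. Hence $m\cdot\mathrm{gCor}\to\infty$. ∎

### Proof of Theorem 4

Under $H_0$, either graph may be relabeled without changing the joint law. Thus $P_0$ is a valid p-value. So are $P_1$ and $P_2$, by Lemma A5 applied to relabelings of $I$ and Markov's inequality. A union bound gives the level.

The condition $\Lambda<1$ is equivalent to $\bar\theta_1,\bar\theta_2<1$ together with $r^4\bar\theta_1\bar\theta_2<(1-\bar\theta_1)(1-\bar\theta_2)$. Theorem 1 then applies.

Suppose $\Lambda>1$. If $\bar\theta_1>1$, Theorem 3 applies with
$$(m/n)^2r^4s_1\theta_2\asymp\sqrt n/\log^2n,$$
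so $P_1\to0$. The case $\bar\theta_2>1$ is symmetric. Otherwise the hypothesis of Theorem 2 holds. Then $\mathbb P(T_n^\pi\ge T_n)\to0$, so $EP_0\to0$. ∎

### Proof of Theorem 5

Here $m\sim n$, $d_1\sim p$ and $d_2\sim q$. Multiply $\hat x$ by $(\mathbf M\mathbf M^\top)^{-1/2}$, and treat $\hat y$ likewise. This preserves canonical correlations. By Lemma 2,
$$\hat x=\tilde x+\epsilon_1,\qquad\hat y=\tilde y+\epsilon_2.$$
The pair $(\tilde x,\tilde y)$ is jointly normal with identity marginal covariances. Its cross-covariance $\tilde{\mathbf C}$ has rank at most $k$ and norm $(1-o(1))r$. Every unit linear functional of $\epsilon_l$ has $L^8$ norm $O(n^{-c})$.

Both sample covariance matrices are $I+o_P(1)$, because their fluctuations have expected squared Frobenius norm $O(p^2/m)$. Consider $\sum_i\epsilon_{1i}\hat y_i^\top$ and $\sum_i\tilde x_i\epsilon_{2i}^\top$. By Gebelein's inequality, their means have norm $o(mr)$. In Lemma A1,
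$$v=O(n^{1-2c}p),\qquad\big(E\max_i\|Z_i\|^2\big)^{1/2}\le\big(mE\|Z_1\|^4\big)^{1/4}=O(n^{1/4-c}p).$$
Their fluctuations are therefore $o_P(\sqrt{mp})$. Sample centering changes the cross-product matrix by $O_P(p)$.

Regressing $\tilde y$ on $\tilde x$ gives
$$m^{-1/2}\sum_i\tilde x_i\tilde y_i^\top=\sqrt m\,\tilde{\mathbf C}+\mathbf Z+o_P(\sqrt p+r\sqrt m),$$
with $\mathbf Z$ a standard Gaussian matrix. Hence
$$\sqrt n\,\hat r=\|\sqrt m\,\tilde{\mathbf C}+\mathbf Z\|+o_P(\sqrt p+r\sqrt n).$$
Lemma A4 proves both assertions. ∎

## References

Anderson, G. W. (2013). Convergence of the largest singular value of a polynomial in independent Wigner matrices. *Annals of Probability* 41.

Benaych-Georges, F. and R. R. Nadakuditi (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis* 111.

Fosdick, B. K. and P. D. Hoff (2015). Testing and modeling dependencies between a network and nodal attributes. *Journal of the American Statistical Association* 110.

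Gong, S., D. Huang and Z. Li (2026). Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173.

Haagerup, U. and S. Thorbjørnsen (2005). A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. *Annals of Mathematics* 162.

Lee, Y., C. Shen, C. E. Priebe and J. T. Vogelstein (2019). Network dependence testing via diffusion maps and distance-based correlations. *Biometrika* 106.

Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *American Journal of Mathematics* 121.

Levin, K. D., F. Roosta, M. Tang, M. W. Mahoney and C. E. Priebe (2021). Limit theorems for out-of-sample extensions of the adjacency and Laplacian spectral embeddings. *Journal of Machine Learning Research* 22.

Li, Z. (2025). The algorithmic phase transition in correlated spiked models. arXiv:2511.06040.

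Mao, C., Y. Wu and J. Xu (2026). Random geometric graphs with smooth kernels: sharp detection threshold and a spectral conjecture. arXiv:2602.14998.

Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability* 18.

Saade, A., F. Krzakala and L. Zdeborová (2014). Spectral clustering of graphs with the Bethe Hessian. *Advances in Neural Information Processing Systems* 27.

Székely, G. J. and M. L. Rizzo (2014). Partial distance correlation with methods for dissimilarities. *Annals of Statistics* 42.

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*.

Wen, X. and Z. Szabó (2026). Joint independence testing for latent position random graphs. arXiv:2610.34544.

Wen, X., J. Wang and L. Zhu (2023). RKHS-based latent position random graph correlation. arXiv:2303.10690.
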